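# Sharp Thresholds for the Activation Patterns of Sparse Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex formulation of a sparse ReLU network is indexed by the activation patterns that $k$-sparse neurons produce on the training data. We ask when this list contains a prescribed pattern, and when a neuron producing that pattern can be found. For $n$ Gaussian examples in dimension $d$, with $k$ and $d/k$ large, all $2^n$ patterns occur up to a sharp threshold $n=k\log_2(d/k)$, whether the weights are real or ternary. With real weights, a one-pass polynomial-time algorithm finds a neuron for every pattern up to this threshold. With ternary weights there is a second threshold, smaller by a factor $\alpha_{\rm alg}\in(1/2,8/9]$ that we characterize exactly through a martingale inequality. Below it a one-pass polynomial-time algorithm succeeds. Above it every stable algorithm fails, including every online or overlap-concentrated algorithm, whatever its running time.

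## 1 Introduction

Suppose we mark some training examples and ask for a ReLU neuron that is active on exactly those examples while reading only $k$ of the $d$ input features. Does such a neuron exist? Can it be found without searching through the supports? Do the answers change if its weights must lie in $\{-1,0,1\}$?

These questions arise from the approach of Fridovich-Keil and Pilanci (2025) to sparse network recovery. Their sensing matrix has one block for each activation pattern of a sparse generator vector. They pass from generators to patterns, by enumeration or sampling, and they treat ternary and real weights side by side. We study the reverse passage, from a pattern to a generator. It determines the width of the sensing matrix, and whether a useful block can be produced on demand.

On Gaussian data, the two kinds of weights turn out to have the same threshold for existence and different thresholds for stable search. Our contributions are the following.

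- **Existence.** Every pattern has a ternary $k$-sparse generator when $n$ is a constant factor below $k\log_2(d/k)$. When $n$ is a constant factor above, only an exponentially small fraction of patterns have even a real generator.
- **Real weights.** A polynomial-time algorithm, reading each feature once, finds a real generator for every pattern throughout the first range.
- **Ternary weights.** We determine the exact threshold for stable algorithms, with a matching polynomial-time algorithm. It is at most $8/9$ of the existence threshold.

## 2 Related work

### 2.1 Sparse neurons and activation patterns

Activation patterns index the convex programs of Pilanci and Ergen (2020). For dense neurons their number is given by Cover (1965); Karhadkar et al. (2023) discuss the harder question of which patterns occur. Fridovich-Keil and Pilanci (2025) bound the number of sparse patterns from above. Sparse halfspaces have VC dimension of order $k\log(d/k)$ (Abramovich and Grinshtein, 2019), but that lower bound uses a designed point set.

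For random data, capacities with selected features or discrete weights have been studied by the replica method (Bouten et al., 1990; Gutfreund and Stein, 1990; Xu et al., 2025). We know of no earlier proof, in the sparse regime, of any of the three thresholds established here.

### 2.2 Sparse regression codes

Sparse combinations of Gaussian columns attain the Gaussian rate-distortion function. Venkataramanan et al. (2014) do so efficiently, by selecting columns successively with unequal coefficients. We borrow this idea of power allocation for a different target, an orthant whose constraints must all hold exactly. Gamarnik and Zadik (2022) prove an overlap gap for sparse regression with binary coefficients.

### 2.3 Algorithmic thresholds and stochastic control

For dense binary perceptrons, Kim and Roche (1998) introduced the staged correction of endangered constraints on which our Lemma 1(b) is modeled. Further algorithms and barriers appear in Gamarnik et al. (2022) and Li et al. (2025).

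The closest work in method concerns dense weights with $n\asymp d$. Montanari and Zhou (2024) describe what message passing attains through a stochastic control problem. Huang, Sellke and Sun have announced a control characterization of Lipschitz algorithms for spherical and Ising perceptrons. Fiedler et al. (2026) obtain, for online vector balancing, a control problem with the same kind of $L^2$ speed limit as ours.

Our lower bound takes overlap concentration and the use of many branching continuations from Huang and Sellke (2025). In the sparse regime $n\gg k$, and an algorithm's power comes from its choice of support. Our new step measures that choice by the $\ell_1$ norm of a soft-thresholded Doob martingale.

## 3 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1)$ entries and columns $X_1,\dots,X_d$. A vector $h$ is a *generator* of $\sigma\in\{0,1\}^n$ if $\mathbb I\{Xh\ge0\}=\sigma$. It is *ternary* if $h\in\{-1,0,1\}^d$ and $\|h\|_0=k$. Let $\mathcal S_{\rm real}$ be the set of patterns having a generator with $\|h\|_0\le k$, and $\mathcal S_{\rm tern}$ the set having a ternary generator. The corresponding sensing matrix has one block $\operatorname{diag}(\sigma)X$ for each pattern in the list.

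For fixed $\sigma$, negating the rows with $\sigma_m=0$ preserves the law of $X$. After this change, $Xh>0$ is sufficient for $h$ to be a generator, and $Xh\ge0$ is necessary. All proofs use this normalization.

An algorithm is *online* if, given $\sigma$, it fixes $h_j$ after seeing only $X_1,\dots,X_j$. Our algorithms are *scans*. A scan holds a *request*, which is a subset of $\mathbb R^n$ determined by its past. It reads columns in order, accepts the first one lying in the request, and then issues its next request. Rejected columns get weight zero. Running time is counted in real arithmetic.

Let $W$ be a Brownian motion on $[0,1]$, and write $\|\cdot\|$ for the $L^2$ norm of a random variable. For a square-integrable function $Y$ of $W$, put $Y_t=\mathbb E[Y\mid W_s,\ s\le t]$. Define $\beta_*$ as the smallest constant such that

$$
\big|\mathbb E[YW_1]\big|\le\beta_*\int_0^1\|Y_t\|\,dt\qquad\text{for all }Y\ge0. \tag{1}
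$$

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function, and $x_\pm=\max(\pm x,0)$. Unmarked logarithms are natural.

## 4 Theoretical results

All results use the following scaling. "With high probability" means with probability tending to one.

**Assumption 1 (Sparse scaling).** We have $k\to\infty$, $L:=\log(d/k)\to\infty$, and

$$
\frac{n}{k\log_2(d/k)}\to\alpha\in(0,\infty).
$$

Put $\beta=\sqrt{2\log 2/\alpha}=\lim\sqrt{2kL/n}$. No relation between $k$ and $L$ is required.

Our first tool turns an approximate generator into an exact one. Its failure probability permits a union bound over all patterns.

**Lemma 1 (Scanning and repair).** *The following hold for all large $k$.*

*(a) Fix $\gamma>0$. A scan with at most $k$ requests, each of Gaussian measure at least $e^{-(1-\gamma)L}$, finishes within $\lfloor d/2\rfloor$ columns with probability at least $1-4^{-n}$.*

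*(b) Fix $\kappa>0$ and then a sufficiently small $\varepsilon>0$. Let $z\in\mathbb R^n$ satisfy $\|(\kappa-z)_+\|_2^2\le\varepsilon^3n$, let $r\in[\varepsilon k,2\varepsilon k]$ be an integer, and let $w\in[k^{-1/2},2k^{-1/2}]$. There is a scan with $r$ requests whose accepted columns satisfy $z+w(g_1+\dots+g_r)>0$. Each request has measure at least $e^{-2L/3}$ and can be tested in $O(n)$ operations.*

**Theorem 1 (Which patterns occur).** *If $\alpha<1$, then $\mathcal S_{\rm tern}=\mathcal S_{\rm real}=\{0,1\}^n$ with high probability. For every $\alpha$, with high probability both lists satisfy*

$$
\log_2|\mathcal S|=(1+o(1))\min\{n,\ k\log_2(d/k)\}.
$$

**Remark 1.** For $\alpha<1$ the list contains the zero pattern, as well as patterns differing in one position. So the trace and separation conditions in Assumption 2 of Fridovich-Keil and Pilanci (2025) both require $\alpha\ge1$, even for ternary generators.

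The proof of Theorem 1 is nonconstructive. With real weights, nothing is lost by asking for an efficient construction.

**Theorem 2 (Real generators can be found up to capacity).** *For every $\alpha<1$ there is a deterministic online polynomial-time algorithm that, with high probability, returns a $k$-sparse generator for every $\sigma\in\{0,1\}^n$ simultaneously. The number of distinct weight values it uses is bounded in terms of $\alpha$.*

**Remark 2 (Selecting a block without enumeration).** Let $\alpha<1$ and let $y$ be any residual vector. The column of the unnormalized sensing matrix most correlated with $y$ is found by testing the $2d$ patterns $\mathbb I\{\pm y\odot X_j>0\}$. Theorem 2 then supplies its generator. This remains valid when $y$ depends on $X$.

For the ternary lower bound we allow fractional outputs in

$$
\mathcal P=\{h\in[-1,1]^d:\|h\|_1\le k\},
$$

the convex hull of the ternary vectors. Fix $\sigma$. Let $\mathcal F_j$ be generated by the algorithm's random seed and $X_1,\dots,X_j$. Let $h_{\le j}$ be its output with all entries after $j$ set to zero.

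**Definition 1 (Stable algorithm).** Put $a_j=\mathbb E[h_{\le j}\mid\mathcal F_j]$ and $\Sigma_j=\operatorname{Cov}(h_{\le j}\mid\mathcal F_j)$. An algorithm with values in $\mathcal P$ is *stable* if

$$
\frac1k\max_j\|a_j-a_{j-1}\|_2^2\to0\quad\text{and}\quad\frac1k\max_j\|\Sigma_j\|_{\rm op}\to0\quad\text{in probability.}
$$

In words, no single column moves the predicted output far, and the remaining uncertainty is never concentrated in one direction. Running time is unrestricted.

**Lemma 2 (Examples).** *An algorithm with values in $\mathcal P$ is stable in each of these cases.*

*(a) It is online.*

*(b) It is overlap-concentrated. That is, let $X^{(j)}$ be $X$ with the columns after $j$ resampled, and put $R_j=\langle h_{\le j}(X),h_{\le j}(X^{(j)})\rangle/k$, using a common seed. We require $\max_j\operatorname{Var}R_j\to0$ and $\max_j(\mathbb ER_j-\mathbb ER_{j-1})\to0$.*

*(c) It is deterministic, commutes with permutations of the features, and is $o(\sqrt k)$-Lipschitz from the Frobenius norm to the Euclidean norm.*

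**Theorem 3 (The ternary threshold).** *Let $\alpha_{\rm alg}=2\log2/\beta_*^2$.*

*(a) If $\alpha<\alpha_{\rm alg}$, there is a deterministic online polynomial-time algorithm that, with high probability, returns a ternary generator for every pattern simultaneously.*

*(b) If $\alpha>\alpha_{\rm alg}$, there is $\delta>0$ with the following property. For any fixed pattern and any stable algorithm, with high probability no ternary generator of that pattern lies within Euclidean distance $\delta\sqrt k$ of the output.*

**Lemma 3 (The gap is strict).** *We have $\frac94\log2\le\beta_*^2\le e$. Hence*

$$
\frac12<\frac{2\log2}{e}\le\alpha_{\rm alg}\le\frac89.
$$

For $8/9<\alpha<1$, every pattern therefore has a ternary generator, and a real generator can be found efficiently, but no stable algorithm comes close to a ternary one.

The intuition is as follows. Selecting one column out of $d/k$ can shift its mean by a vector of length $\sqrt{2L}$. As columns accumulate, a typical preactivation behaves like $W_t+\int_0^tb_s\,ds$, and it must end nonnegative. Equal weights impose the speed limit $\|b_t\|\le\beta$ at every time, and (1) is the dual of that control problem. Unequal weights let us spend more columns where more drift is needed, leaving only the constraint $\int_0^1\|b_t\|^2dt\le\beta^2$. The drift of least energy uses $2\log2$, but it accelerates without bound near $t=1$.

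The appendices contain all proofs.

## 5 Discussion

On Gaussian data, each nonzero weight of a sparse neuron controls $\log_2(d/k)$ activation bits. To leading order this capacity comes entirely from the support, so restricting the weights to be ternary does not reduce it. The magnitudes still matter for search: they let a one-pass algorithm reach a capacity that stable algorithms cannot reach with ternary weights.

**Limitations and future work.** Theorem 3(b) concerns stable algorithms and does not exclude all polynomial-time methods. It also concerns prescribed patterns, so it makes no claim about patterns planted by a teacher. We characterize $\alpha_{\rm alg}$ exactly but have no closed form for it. The algorithms depend on a finite control chosen in terms of $\alpha$, whose size we do not bound. The results are asymptotic, and we report no experiments. A natural next question is how quickly the algorithmic threshold approaches one as the weight alphabet grows.

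# Appendices

We use three standard facts about a standard Gaussian vector $\xi$.

- **Concentration.** If $F$ is $\Lambda$-Lipschitz, each tail of $F(\xi)-\mathbb EF(\xi)$ beyond $x$ has probability at most $e^{-x^2/(2\Lambda^2)}$.
- **Poincaré inequality.** $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|_2^2$.
- **Shift inequality** (Neyman–Pearson). If $\mathbb P(s+\xi\in A)\ge1/2$, then $\mathbb P(\xi\in A)\ge\Phi(-\|s\|_2)$.

Note that $n=\Theta(kL)$, so $k=o(n)$.

## A Proof of Lemma 1

**(a)** Until the scan finishes, each column is accepted with conditional probability at least $e^{-(1-\gamma)L}$. The failure probability is therefore at most the probability that a binomial variable of mean $(1+o(1))ke^{\gamma L}/2$ is less than $k$. By Chernoff's bound, this is at most $\exp(-ke^{\gamma L}/20)\le4^{-n}$.

**(b)** Put $f(u)=\log(1+e^{-u})$ and $\psi=f^2$. We have $|f'|\le\min(1,f)$, $0\le f''\le|f'|$, and $|f'|/f\ge1/(2+2u_-)$. Hence

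$$
(\psi')^2\le4\psi,\qquad \psi''\le4\psi,\qquad(\log\psi)'\le-\frac1{1+u_-}. \tag{2}
$$

By the heat equation, the middle inequality gives $\mathbb E\psi(u+\sqrt t\,\xi)\le e^{2t}\psi(u)$.

Define $\Psi_j(y)=\sum_{m=1}^n\psi(y_m/\sqrt j)$. Start from $y=z/w$ and add each accepted column to $y$. When $j$ requests remain, we maintain

$$
\Psi_j(y)\le c_0jL, \tag{3}
$$

where $c_0$ is a small absolute constant.

*Initialization.* We have $\sqrt\varepsilon\le w\sqrt r\le3\sqrt\varepsilon$. Since $f$ is decreasing and $1$-Lipschitz,

$$
f\big(z_m/(w\sqrt r)\big)\le e^{-\kappa/(3\sqrt\varepsilon)}+(\kappa-z_m)_+/\sqrt\varepsilon.
$$

Thus $\Psi_r(y)\le4\varepsilon^2n\le c_0rL$ for small $\varepsilon$.

*From $j+1$ to $j\ge1$.* The request is $\{g:\Psi_j(y+g)\le c_0jL\}$. To bound its measure, put $u_m=y_m/\sqrt{j+1}$ and

$$
s_m=\Big(\frac{4(1+(u_m)_-)}{\sqrt j}-\big(\sqrt{j+1}-\sqrt j\big)u_m\Big)_+.
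$$

Then $s_m=0$ if $u_m\ge12$, and always $s_m\le5(1+(u_m)_-)/\sqrt j$. So $s_m^2\le C\psi(u_m)/j$ for an absolute constant $C$. By (3), $\|s\|_2^2\le L$ if $c_0$ is small.

Moreover $(y_m+s_m)/\sqrt j\ge u_m+4(1+(u_m)_-)/j$. By (2),

$$
\mathbb E\Psi_j(y+s+\xi)\le e^{2/j}e^{-4/j}\Psi_{j+1}(y)\le c_0L\frac{j^2}{j+1}\le c_0L\Big(j-\frac12\Big).
$$

Since $\|\nabla\Psi_j\|_2^2\le4\Psi_j/j$, the variance is at most $4c_0L$. By Chebyshev's inequality, $s+\xi$ lies in the request with probability at least $1/2$. The request therefore has measure at least $\Phi(-\sqrt L)\ge e^{-2L/3}$.

*Last request.* This is $\{g:y+g>0\}$, which has measure $\prod_m\Phi(y_m)$. We have $-\log\Phi\le C\psi$ on $\mathbb R$. By (3) with $j=1$, the measure is at least $e^{-Cc_0L}\ge e^{-2L/3}$. ∎

## B Proof of Theorem 1

Applying Sauer's lemma on each support gives

$$
|\mathcal S_{\rm real}|\le\binom dk\Big(\frac{en}k\Big)^k=\exp\big(kL+O(k\log L)\big).
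$$

This proves the upper bound on the count. The lower bound follows from the first assertion of the theorem, applied to a subset of the rows when $\alpha\ge1$. So assume $\alpha<1$ and fix a pattern.

**A two-point bound.** For $0\le\rho\le1$,

$$
\tfrac2\pi\arcsin\rho\le\rho\big(\tfrac2\pi+(1-\tfrac2\pi)\rho^2\big)\le2^\rho-1. \tag{4}
$$

The first inequality holds because the left side is an odd power series with nonnegative coefficients summing to one. For the second, note that $(2^\rho-1)/\rho$ is convex and increasing. It is therefore at least $\log2$, which suffices for $\rho\le1/3$. It is also at least its tangent $1-(2\log2-1)(1-\rho)$, which suffices for $\rho\ge1/3$.

Let $g,g'$ be standard Gaussians with correlation $\rho$, and let $c_i(\kappa)$ be the orthonormal Hermite coefficients of $\mathbb I\{x\ge\kappa\}/\Phi(-\kappa)$. Mehler's formula gives

$$
\frac{\mathbb P(g\ge\kappa,\ g'\ge\kappa)}{\Phi(-\kappa)^2}=1+\sum_{i\ge1}c_i(\kappa)^2\rho^i.
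$$

At $\kappa=0$ this equals $1+\frac2\pi\arcsin\rho$. By continuity in $L^2$, the quantity $\eta_\kappa=\sum_i|c_i(\kappa)^2-c_i(0)^2|$ tends to zero with $\kappa$. By (4), the ratio is at most $2^\rho+\eta_\kappa\rho\le e^{(\log2+\eta_\kappa)\rho}$.

**One trial.** Choose $\kappa,\gamma,\varepsilon>0$ so that Lemma 1(b) applies and

$$
\alpha(1+\eta_\kappa/\log2)<(1-\gamma)(1-\varepsilon).
$$

Put $r=\lceil\varepsilon k\rceil$, $k'=k-r$, and $M=\lfloor e^{(1-\gamma)L}\rfloor$. Take $k'$ disjoint blocks of $M$ columns each. A *selection* chooses one column from each block and forms their sum divided by $\sqrt{k'}$, which we call $z$. Let $N$ count the selections with $z\ge\kappa$ in every row.

Two independent uniform selections share $J\sim\operatorname{Bin}(k',1/M)$ columns. Hence

$$
\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\mathbb Ee^{Jn(\log2+\eta_\kappa)/k'}\le\Big(1+\frac{e^{n(\log2+\eta_\kappa)/k'}}M\Big)^{k'}\le2^k,
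$$

and $\mathbb P(N>0)\ge2^{-k}$.

Let $F$ be the minimum of $\|(\kappa-z)_+\|_2$ over all selections. It is $1$-Lipschitz in $X$ and vanishes with probability at least $2^{-k}$. Concentration gives $\mathbb EF\le\sqrt{2k\log2}=o(\sqrt n)$, and then $\mathbb P(F^2>\varepsilon^3n)\le e^{-\varepsilon^3n/4}$.

**Amplification and repair.** A trial uses at most $de^{-\gamma L}$ columns, so the first half of $X$ holds a number of independent trials tending to infinity. Except with probability $4^{-n}$, one of them has $F^2\le\varepsilon^3n$. Apply Lemma 1 to its minimizing selection, with $w=1/\sqrt{k'}$ and the second half of the columns. This yields a generator in $\{0,1\}^d$ with exactly $k$ ones. The total failure probability is at most $2\cdot4^{-n}$, and a union bound covers all patterns. ∎

## C Proof of Lemma 2

**(a)** Here $\Sigma_j=0$ and $\|a_j-a_{j-1}\|_2\le1$.

**(b)** We have $\mathbb E[R_j\mid\mathcal F_j]=\|a_j\|_2^2/k$ and $\operatorname{Var}(R_j\mid\mathcal F_j)\ge\|\Sigma_j\|_F^2/k^2$. So at any deterministic index $j$, in probability,

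$$
\|a_j\|_2^2/k-\mathbb ER_j\to0,\qquad\|\Sigma_j\|_{\rm op}/k\to0.
$$

Fix $\eta>0$. Divide $\{0,\dots,d\}$ into $O(1/\eta)$ intervals, on each of which the nondecreasing sequence $\mathbb ER_j$ grows by at most $\eta$. For one interval $[j',j'']$, put

$$
H=\big(\|a_{j''}-a_{j'}\|_2^2+\|\Sigma_{j''}\|_{\rm op}\big)/k.
$$

The inner product $\langle a_{j''}-a_{j'},a_{j'}\rangle$ has conditional second moment at most $k\|\Sigma_{j'}\|_{\rm op}$. Expanding the square therefore gives $H\le\eta+o(1)$ in probability. Since $H$ is bounded, $\mathbb E(H-\eta)_+\to0$.

For $j'\le j\le j''$, Jensen's inequality and the law of total covariance bound both $\|a_j-a_{j'}\|_2^2$ and $\|\Sigma_j\|_{\rm op}$ by $k\,\mathbb E[H\mid\mathcal F_j]$. By Doob's maximal inequality, with high probability this is at most $2\eta k$ for all $j$. As $\eta$ was arbitrary, the algorithm is stable.

**(c)** Let $\Lambda$ be the Lipschitz constant. The Poincaré inequality gives $\operatorname{Var}R_j\le4\Lambda^2/k$, and also

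$$
k(\mathbb ER_j-\mathbb ER_{j-1})=\mathbb E\|a_j-a_{j-1}\|_2^2\le1+\mathbb E\|\nabla_{X_j}h\|_F^2.
$$

By permutation symmetry, the last expectation equals $\mathbb E\|\nabla h\|_F^2/d$. This is at most $\Lambda^2$, because the Jacobian has rank at most $d$. So (b) applies. ∎

## D Proof of Lemma 3

**Upper bound.** For $t<1$, solve $dZ_t=b_t\,dt+dW_t$ with $Z_0=0$, where

$$
u_t=\frac{Z_t}{\sqrt{1-t}},\qquad b_t=\frac{e^{(1-u_t)/2}}{\sqrt{1-t}}.
$$

The drift is smooth and decreasing in $Z_t$, so there is a strong solution without explosion. By Itô's formula, $b_t^2$ has drift

$$
\frac{b_t^2}{1-t}\Big(1+\frac{1-u_t}2-e^{(1-u_t)/2}\Big)\le0.
$$

Thus $b_t^2$ is a nonnegative supermartingale. It follows that $\|b_t\|^2\le e$, and that $\sup_tb_t<\infty$ almost surely. The latter forces $u_t>0$ near $t=1$, so $W_1+\int_0^1b_t\,dt\ge0$. For $Y\ge0$ we obtain

$$
-\mathbb E[YW_1]\le\int_0^1\mathbb E[Y_tb_t]\,dt\le\sqrt e\int_0^1\|Y_t\|\,dt.
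$$

Reflecting $W$ gives the other sign. Hence $\beta_*^2\le e$.

**Lower bound.** Now let $Z$ be Brownian motion conditioned on $Z_1>0$. It solves $dZ_t=b_t\,dt+dW_t$ with the Föllmer drift

$$
b_t=\frac1{\sqrt{1-t}}\,\frac\varphi\Phi\Big(\frac{Z_t}{\sqrt{1-t}}\Big),\qquad\int_0^1\|b_t\|^2dt=2\log2. \tag{5}
$$

The second identity says that half the energy equals the relative entropy with respect to Wiener measure (Föllmer, 1985; Lehec, 2013). The solution is adapted to $W$ because $\varphi/\Phi$ is Lipschitz.

Up to time $t$, the law of $Z$ has density $2\Phi(Z_t/\sqrt{1-t})$ with respect to Wiener measure. The product of this density with $b_t$ is $2\varphi(Z_t/\sqrt{1-t})/\sqrt{1-t}$, which is a Wiener martingale and is even in $Z_t$. Consequently $b$ is a martingale on $[0,1)$, and $\mathbb E[b_tZ_t]=0$.

Take $Y=b_s$ in (1). Then $-\mathbb E[YW_1]=\int_0^s\|b_t\|^2dt$ and $\|Y_t\|\le\|b_t\|$. Letting $s\to1$ gives

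$$
\beta_*\ge\frac{2\log2}{\int_0^1\|b_t\|\,dt}. \tag{6}
$$

Using the density above and completing the square,

$$
\|b_t\|^2=\sqrt{\frac2{\pi(1-t)}}\ \mathbb E\Big[\frac\varphi\Phi(\sqrt t\,\xi)\Big],\qquad\xi\sim\mathcal N(0,1).
$$

The function $\varphi/\Phi$ is convex (Sampford, 1953). Therefore $\|b_t\|=(1-t)^{-1/4}\omega(t)$ with $\omega$ nondecreasing.

Let $\nu_1$ and $\nu_2$ have densities $\frac34(1-t)^{-1/4}$ and $\frac12(1-t)^{-1/2}$ on $[0,1]$. Since $\nu_2$ stochastically dominates $\nu_1$,

$$
\Big(\int_0^1\|b_t\|\,dt\Big)^2=\frac{16}9\Big(\int\omega\,d\nu_1\Big)^2\le\frac{16}9\int\omega^2\,d\nu_2=\frac89\cdot2\log2.
$$

With (6), this gives $\beta_*^2\ge\frac94\log2$. ∎

## E Proofs of Theorem 2 and Theorem 3(a)

### E.1 Following a control with a scan

A *simple control* divides $[0,1]$ into $T$ equal intervals, where $T$ is a power of two. On interval $i$ its drift is a bounded Lipschitz function $b_i$ of the preceding $i-1$ increments of $W$. We take these functions piecewise linear, so they have finite descriptions. Simple controls are dense among square-integrable adapted drifts. The endpoint is $Z=W_1+\frac1T\sum_ib_i$.

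**Lemma 4.** *Fix a simple control and $\kappa>0$. Suppose that $k_i/k\to p_i>0$ and $\|b_i\|^2<\beta^2Tp_i$ for each $i$. There are $\gamma>0$ and a polynomial-time scan, with requests of measure at least $e^{-(1-\gamma)L}$, that accepts $k_i$ columns of weight $w_i=(Tk_i)^{-1/2}$ in round $i$. Their weighted sum $z$ satisfies*

$$
\tfrac1n\|(\kappa-z)_+\|_2^2\le\|(\kappa-Z)_+\|^2+o(1).
$$

*Proof.* We write each column accepted in round $i$ as $w_iB_i+\xi$, with $B_i\in\mathbb R^n$ defined below, and call $\xi$ its noise. Let $\zeta_i\in\mathbb R^n$ be $w_i$ times the sum of the noises in round $i$. Define $B_i$ by applying $b_i$ to $(\zeta_1,\dots,\zeta_{i-1})$ row by row. Then

$$
z=\sum_i(\zeta_i+B_i/T),
$$

so $z_m$ is the endpoint of the control driven by the increments $(\zeta_{1,m},\dots,\zeta_{T,m})$.

Let $f$ range over the $T+1$ Lipschitz functions $b_1,\dots,b_T,(\kappa-Z)_+$ of the increments. Let $U_j^f$ be the expectation of $\sum_mf(\zeta_{1,m},\dots,\zeta_{T,m})^2$ when the first $j$ noises have their actual values and the others are independent standard Gaussians. The $j$th request is that

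$$
U_j^f\le U_{j-1}^f+L^{3/4}\qquad\text{for every }f. \tag{7}
$$

These conditions keep $U_j^f\le n\|f\|^2+O(kL^{3/4})=n(\|f\|^2+o(1))$, which gives the claimed bound on $z$. At the start of round $i$ they also give, for some fixed $\gamma>0$,

$$
\|w_iB_i\|_2^2\le\frac{n(\|b_i\|^2+o(1))}{Tk_i}\le2(1-2\gamma)L.
$$

By Jensen's inequality, the gradient of $U_j^f$ in the $j$th noise has squared norm $O(U_j^f/k)$. If that noise is standard Gaussian, $U_j^f$ therefore has mean $U_{j-1}^f$ and variance $O(L)$. So (7) holds with probability $1-O(L^{-1/2})$. By the shift inequality, the request has measure at least $\Phi(-\|w_iB_i\|_2)\ge e^{-(1-\gamma)L}$.

Each $U_j^f$ is a sum of $n$ Gaussian integrals in dimension at most $T$. Quadrature evaluates it to additive error one in polynomial time, and that error does not affect the argument. ∎

### E.2 Proof of Theorem 2

Here $\beta>\sqrt{2\log2}$. Put $\kappa=(\beta-\sqrt{2\log2})/3$. Choose $\varepsilon$ small enough for Lemma 1(b), with $(\beta-\kappa)^2<(1-\varepsilon)\beta^2$.

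Approximate the drift (5) by a simple control, and add the constant drift $\kappa$. If the approximation is close enough, then

$$
\|(\kappa-Z)_+\|^2<\varepsilon^3,\qquad\frac1T\sum_i\|b_i\|^2\le(\beta-\kappa)^2.
$$

We can therefore choose $p_i>\|b_i\|^2/(\beta^2T)$ with $\sum_ip_i=1-\varepsilon$. Run Lemma 4 with $k_i=\lfloor p_ik\rfloor$. Continue with Lemma 1(b), taking $r=k-\sum_ik_i$ and $w=k^{-1/2}$. By Lemma 1(a), this scan fails with probability at most $4^{-n}$ for each pattern. A union bound finishes the proof. ∎

### E.3 Proof of Theorem 3(a)

Let $\mathcal K\subset L^2$ be the convex set of endpoints of simple controls with $\|b_i\|\le\beta_*$ for all $i$. For every $Y\in L^2$,

$$
\sup_{Z\in\mathcal K}\mathbb E[YZ]=\mathbb E[YW_1]+\beta_*\int_0^1\|Y_t\|\,dt. \tag{8}
$$

The upper bound in (8) is Cauchy–Schwarz. For the lower bound, on each interval of a dyadic grid use the drift $\beta_*Y_t/\|Y_t\|$, where $t$ is the left endpoint and $0/0=0$. Approximate these drifts by a simple control on a finer grid, and then refine the first grid.

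If $\mathcal K$ were at positive distance from the cone of nonnegative random variables, the separation theorem would give a $Y\ge0$ making (8) negative. This contradicts (1). So $\mathcal K$ contains endpoints with $\|Z_-\|$ arbitrarily small.

Now $\beta>\beta_*$. Put $\kappa=(\beta-\beta_*)/2$. Choose $\varepsilon$ small enough for Lemma 1(b), with $(\beta_*+\kappa)^2<(1-\varepsilon)\beta^2$. Take one of these controls with $\|Z_-\|^2<\varepsilon^3$, and add the constant drift $\kappa$.

Lemma 4 applies with $k_i=\lfloor(1-\varepsilon)k/T\rfloor$ for every $i$, so all rounds use the same weight $w$. Continue with Lemma 1(b), using this $w$ and $r=k-Tk_1$. After division by $w$, the output has exactly $k$ nonzero entries, all equal to one. Conclude by Lemma 1(a) and a union bound. ∎

## F Proof of Theorem 3(b)

We show that a successful stable algorithm makes a typical preactivation follow a Brownian motion with a drift too small to be consistent with (1). Throughout, $C$ depends only on $\beta$, the number $\delta>0$ is small, and $\varepsilon=\delta^4$.

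### F.1 Two uniform estimates

Let $\mathbf X$ be an $n\times(N+1)d$ standard Gaussian matrix, where $N$ is fixed.

**Lemma 5.** *With high probability, every $v$ satisfies*

$$
\frac{\|\mathbf Xv\|_2}{\sqrt{nk}}\le(\beta+o(1))\frac{\|v\|_1}k+2\frac{\|v\|_2}{\sqrt k}.
$$

*Also, $\Gamma(X)=\sup_{v\in\mathcal P}\|Xv\|_2/\sqrt{nk}$ has bounded fourth moment.*

*Proof.* Let $F=\sup_{\|v\|_2=1}(\|\mathbf Xv\|_2-\sqrt{2L}\|v\|_1)$. For unit vectors $y,v$, the process $y^T\mathbf Xv$ has smaller increments than $\langle\xi,y\rangle+\langle g,v\rangle$, where $\xi,g$ are independent standard Gaussian vectors. The Sudakov–Fernique inequality for processes with equal means gives

$$
\mathbb EF\le\sqrt n+\mathbb E\big\|(|g|-\sqrt{2L})_+\big\|_2\le\sqrt n+\sqrt{(N+1)k}.
$$

Here we used $\mathbb E(|g_1|-x)_+^2\le e^{-x^2/2}$. Both claims follow from concentration of the $1$-Lipschitz function $F$. ∎

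Let $\mathsf W$ denote the quadratic Wasserstein distance, and fix $r\in[0,\delta]$. For a tuple $V=(v^1,\dots,v^K)$, let $\nu_m$ be the empirical law of the $K$ numbers $(\mathbf Xv^l)_m/\sqrt k$. Define

$$
\mathcal W(V)^2=\frac1n\sum_{m=1}^n\mathsf W\big(\nu_m,\mathcal N(0,r)\big)^2.
$$

Viewing tuples as matrices, we have

$$
|\mathcal W(V)-\mathcal W(V')|\le\frac{\|\mathbf X(V-V')\|_F}{\sqrt{nKk}}. \tag{9}
$$

**Lemma 6.** *Let $N$ be sufficiently large in terms of $\delta$. With high probability, $\mathcal W(v^1,\dots,v^N)\le C\delta^{3/4}$ for every tuple with the following two properties.*

*(i) We can write $v^l=x^l+e^l$ with $\|e^l\|_1\le2\delta k$. The $x^l$ are supported on a common set of size at most $k/\varepsilon$, and satisfy $\|x^l\|_2^2\le k$ and $|\langle x^l,x^{l'}\rangle|\le k/N$ for $l\ne l'$.*

*(ii) There are pairwise orthogonal vectors $o^l$ with $\|o^l\|_2^2=rk$ and $\|v^l-o^l\|_2\le5\sqrt{\varepsilon k}$.*

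*Proof.* Work on the event of Lemma 5.

**Sparsification.** Delete from each $e^l$ the entries of magnitude at most $\sqrt\delta$. The deleted vector has $\ell_1$ norm at most $2\delta k$ and squared Euclidean norm at most $2\delta^{3/2}k$. By (9), $\mathcal W$ changes by at most $C\delta^{3/4}$. Each $e^l$ now has at most $2\sqrt\delta k$ nonzero entries, and

$$
\|v^l-o^l\|_2\le C\delta^{3/4}\sqrt k,\qquad\|v^l\|_2^2\le C\delta k.
$$

**Grouping.** Fix $K\ge\delta^{-6}$ so large that the empirical law of $K$ standard Gaussians has expected squared Wasserstein distance at most $\delta$ from $\mathcal N(0,1)$. Color each pair $\{l,l'\}$ by the interval of length $\delta k/K$ containing $\langle v^l,v^{l'}\rangle$. This uses $O(K)$ colors.

By repeated use of Ramsey's theorem, all but at most $R$ indices can be divided into monochromatic groups of size $K$, where $R$ does not depend on $N$. Each leftover index has $\|\mathbf Xv^l\|_2^2\le Cnk/\varepsilon$. Take $N\ge R/(\varepsilon\delta^2)$. By convexity of $\mathsf W^2$, it then suffices to bound $\mathcal W$ on each group.

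**Centering.** Let $\bar v$ be the mean of a group. Property (i) gives

$$
\|\bar v\|_1\le k\sqrt{2/(\varepsilon K)}+2\delta k\le C\delta k,
$$

and comparison with the $o^l$ gives $\|\bar v\|_2\le C\delta^{3/4}\sqrt k$. Subtracting $\bar v$ from each vector therefore changes $\mathcal W$ by at most $C\delta^{3/4}$.

The Gram matrix of the group is a multiple of the all-ones matrix plus a matrix of operator norm at most $C\delta k$. Centering removes the first term. So the centered matrix $\hat V$ has three properties:

- it has at most $3K\sqrt\delta k$ nonzero rows;
- $\|\hat V\|_{\rm op}^2\le C\delta k$;
- its columns are within $C\delta^{3/4}\sqrt k$ of orthogonal vectors of squared norm $rk$.

**Union bound.** Fix a matrix with these properties. By (9) and the choice of $K$, we have $\mathbb E\mathcal W(\hat V)\le C\delta^{3/4}$. As a function of $\mathbf X$, the quantity $\mathcal W(\hat V)$ is $C\sqrt{\delta/(nK)}$-Lipschitz.

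There are at most $\exp(CK\sqrt\delta\,n)$ possible sets of nonzero rows. For each such set, the admissible matrices lie in a ball of radius $O(\sqrt k)$ in dimension $O(k)$, with constants depending on $K$. Choose among them a net whose mesh is a sufficiently small constant times $\sqrt k$. It has $e^{O(k)}=e^{o(n)}$ elements, and by Lemma 5 and (9) it approximates $\mathcal W$ to within $\delta$.

Concentration and a union bound now control all deviations on these nets by

$$
C\sqrt{\frac{\delta}{nK}}\cdot\sqrt{K\sqrt\delta\,n}=C\delta^{3/4}.\qquad∎
$$

### F.2 Stopping times and conditioning

Since $\beta<\beta_*$, we can fix $Y\ge0$ with $\|Y\|=1$ and

$$
\mathbb E[YW_1]+\beta\int_0^1\|Y_t\|\,dt<0. \tag{10}
$$

Call the algorithm *successful* if some ternary $u$ satisfies $Xu\ge0$ and $\|u-h\|_2\le\delta\sqrt k$. Suppose that a stable algorithm is successful with probability bounded below along a subsequence. We derive a contradiction when $\delta$ is small in terms of $\beta$ and the gap in (10).

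Let $\theta(x)=\operatorname{sign}(x)(|x|-\varepsilon)_+$, applied entrywise. For $a\in\mathcal P$, the vector $\theta(a)$ has at most $k/\varepsilon$ nonzero entries, and

$$
\|a-\theta(a)\|_2^2\le\varepsilon k,\qquad\|a\|_2^2\le\|\theta(a)\|_1+\varepsilon k,\qquad\|\theta(a)\|_1\le(1-\varepsilon)k. \tag{11}
$$

The support bound shows that $a\mapsto\|\theta(a)\|_1$ is $\sqrt{2k/\varepsilon}$-Lipschitz on $\mathcal P$. By stability, the largest jump of

$$
S_j=\big(\|\theta(a_j)\|_1+\|a_j\|_2^2\big)/k
$$

therefore tends to zero in probability. Put $T=\lfloor2/\delta\rfloor+1$. Let $\tau_i$ be the first $j$ with $S_j\ge i\delta$, or $d$ if there is none. Then $\tau_0=0$, $\tau_T=d$, and $S_{\tau_i}-S_{\tau_{i-1}}\le\delta+o(1)$ in probability.

By the pigeonhole principle, along a further subsequence there is an event $\mathcal E$ of probability bounded below on which two things hold. The algorithm is successful, and each of the numbers $\|\theta(a_{\tau_i})\|_1/k$ and $\|a_{\tau_i}\|_2^2/k$ lies in a fixed interval of length $\varepsilon$.

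Let $\tilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$. Let $\tilde a_i$ and $\tilde\Sigma_i$ be the mean and covariance of $h_{\le\tau_i}$ given $\mathcal F_{\tau_i}$ under $\tilde{\mathbb P}$. Put $\rho_i=\mathbb P(\mathcal E\mid\mathcal F_{\tau_i})$. Then $\tilde{\mathbb P}(\rho_i\le x)\le x/\mathbb P(\mathcal E)$, and

$$
\tilde\Sigma_i+(\tilde a_i-a_{\tau_i})(\tilde a_i-a_{\tau_i})^T\preceq\Sigma_{\tau_i}/\rho_i.
$$

Consequently, in $\tilde{\mathbb P}$-probability,

$$
\|\tilde\Sigma_i\|_{\rm op}=o(k),\qquad\|\tilde a_i-a_{\tau_i}\|_2^2=o(k). \tag{12}
$$

Passing to a subsequence once more, define

$$
t_i=\lim\tilde{\mathbb E}\|\theta(\tilde a_i)\|_1/k,\qquad q_i=\lim\tilde{\mathbb E}\|\tilde a_i\|_2^2/k.
$$

With high probability, the random variables being averaged are within $2\varepsilon$ of these limits. Both sequences start at zero and are nondecreasing by Jensen's inequality. Put $\lambda_i=t_i-t_{i-1}$ and $r_i=q_i-q_{i-1}$. The stopping rule, (11), and success give

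$$
\lambda_i+r_i\le\delta,\qquad q_i\le t_i+\varepsilon\le1,\qquad q_T\ge1-2\delta. \tag{13}
$$

### F.3 The law of one increment

Under $\tilde{\mathbb P}$, choose an independent uniform row $m$ and put

$$
Z_i=\frac{(X\theta(\tilde a_i))_m}{\sqrt k},\qquad\Delta_i=Z_i-Z_{i-1}.
$$

Let $\mu_i$ be the conditional law of $\Delta_i$ given $\mathcal F_{\tau_{i-1}}$ and $m$, and let $\bar b_i$ be its mean. We claim that, for large $k$,

$$
\|\bar b_i\|\le\beta\lambda_i+C\delta^2,\qquad\tilde{\mathbb E}\,\mathsf W\big(\mu_i,\mathcal N(0,r_i)\big)^2\le C\delta^{3/2}. \tag{14}
$$

**Independent continuations.** Fix $N\ge\delta^{-8}$ large enough for Lemma 6, and write $\mathbf X=[G^0,\dots,G^N]$. Evaluate $\tau=\tau_{i-1}$ and $\rho=\rho_{i-1}$ on $G^0$. For $1\le l\le N$, let $X^l$ use the first $\tau$ columns of $G^0$ and the remaining columns of $G^l$, with a common seed. Change the measure by the density

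$$
\frac{\rho}{\mathbb P(\mathcal E)}\prod_{l=1}^N\frac{\mathbb I_{\mathcal E}(X^l)}{\rho},
$$

taken to be zero when $\rho=0$. Each $X^l$ now has law $\tilde{\mathbb P}$, and they are conditionally independent given their common past.

The density is bounded on $\{\rho>x\}$, and the new probability of $\{\rho\le x\}$ is at most $x/\mathbb P(\mathcal E)$. Hence Lemmas 5 and 6 still hold with high probability.

Define

$$
D^l=\tilde a_i(X^l)-\tilde a_{i-1},\qquad v^l=\theta(\tilde a_i(X^l))-\theta(\tilde a_{i-1}),
$$

indexing their entries by the corresponding columns of $\mathbf X$. Given the common past, the numbers $(\mathbf Xv^l)_m/\sqrt k$ are independent draws from $\mu_i$.

**Orthogonality.** On the shared columns, the $D^l$ are conditionally independent and centered, with covariance at most $\tilde\Sigma_{i-1}$. Elsewhere their supports are disjoint. By (12), in probability,

$$
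\langle D^l,D^{l'}\rangle=o(k)\quad(l\ne l'),\qquad\langle D^l,\tilde a_{i-1}\rangle=o(k).
$$

The second relation gives $|\|D^l\|_2^2/k-r_i|\le5\varepsilon$ with high probability. The polar decomposition of $(D^1,\dots,D^N)$ then supplies orthogonal vectors $o^l$ of squared norm $r_ik$ with $\|D^l-o^l\|_2\le3\sqrt{\varepsilon k}$. By (11), $\|v^l-D^l\|_2\le2\sqrt{\varepsilon k}$. So property (ii) of Lemma 6 holds with $r=r_i$.

**The cost of new coordinates.** Let $A=\{j:|\tilde a_{i-1,j}|>\varepsilon\}$, and let $s_j=\operatorname{sign}(\tilde a_{i-1,j})$ for $j\in A$. Let $x^l$ be the restriction of $D^l$ to $A$, and put $e^l=v^l-x^l$. As above, $\|x^l\|_2^2\le k$ and $\langle x^l,x^{l'}\rangle=o(k)$.

Write $a'=\tilde a_i(X^l)$. Outside $A$ we have $e^l_j=\theta(a'_j)$. On $A$ we have $s_je_j^l=\varepsilon-s_j(a'_j-\theta(a'_j))\ge0$, and therefore

$$
|e_j^l|=s_je_j^l\le|\theta(a'_j)|-|\theta(\tilde a_{i-1,j})|-s_jD_j^l.
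$$

Summing over all coordinates,

$$
\|e^l\|_1\le\|\theta(a')\|_1-\|\theta(\tilde a_{i-1})\|_1-\sum_{j\in A}s_jD_j^l.
$$

The last sum is conditionally centered, with variance at most $(k/\varepsilon)\|\tilde\Sigma_{i-1}\|_{\rm op}=o(k^2)$. With high probability, then,

$$
\|e^l\|_1\le(\lambda_i+5\varepsilon)k\le2\delta k. \tag{15}
$$

This verifies property (i), so $\mathcal W(v^1,\dots,v^N)\le C\delta^{3/4}$ with high probability.

**The mean.** By (15) and properties (i) and (ii), the average $\bar v$ of all $N$ vectors satisfies

$$
\|\bar v\|_1\le(\lambda_i+5\varepsilon)k+k\sqrt{2/(\varepsilon N)},\qquad\|\bar v\|_2\le C\sqrt{\varepsilon k}.
$$

Lemma 5 gives $\|\mathbf X\bar v\|_2/\sqrt{nk}\le\beta\lambda_i+C\delta^2$ with high probability.

The squares of this quantity and of $\mathcal W$ are at most $1+\frac4N\sum_l\Gamma(X^l)^2$. This bound is uniformly integrable, by Lemma 5 and $\tilde{\mathbb P}\le\mathbb P/\mathbb P(\mathcal E)$. So both estimates also hold in $L^2$. Conditioning on the common past, and using convexity of the square and of $\mathsf W^2$, proves (14).

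### F.4 Conclusion

Use the conditional quantile coupling, with fresh auxiliary randomness at each step, to construct $\xi_i\sim\mathcal N(0,r_i)$. Each $\xi_i$ is independent of the row, of $\mathcal F_{\tau_{i-1}}$, and of all earlier auxiliary variables. By (14), $\|\Delta_i-\xi_i\|^2\le C\delta^{3/2}$.

The variables $\Delta_i-\xi_i-\bar b_i$ are martingale differences. Since $T\le3/\delta$,

$$
\Big\|Z_T-\sum_i\xi_i-\sum_i\bar b_i\Big\|\le C\delta^{1/4}. \tag{16}
$$

Using independent Brownian bridges and an independent final segment, build a Brownian motion $W$ on $[0,1]$ with $W_{q_i}-W_{q_{i-1}}=\xi_i$. Evaluate $Y$ on this path. The increments after time $q_{i-1}$ are independent of $\bar b_i$ and the earlier path, so $\mathbb E[Y\bar b_i]=\mathbb E[Y_{q_{i-1}}\bar b_i]$. The function $t\mapsto\|Y_t\|$ is nondecreasing. By (13) and (14),

$$
\sum_i\mathbb E[Y\bar b_i]\le\beta\sum_i(t_i-t_{i-1})\|Y_{t_{i-1}+\varepsilon}\|+C\delta\le\beta\int_0^1\|Y_t\|\,dt+C\delta.
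$$

Also $\|W_1-W_{q_T}\|\le\sqrt{2\delta}$. With (16), this gives

$$
\mathbb E[YZ_T]\le\mathbb E[YW_1]+\beta\int_0^1\|Y_t\|\,dt+C\delta^{1/4}. \tag{17}
$$

Finally, $\tilde a_T=h$, and on $\mathcal E$ there is a ternary $u$ with $Xu\ge0$ and $\|u-h\|_2\le\delta\sqrt k$. On the support of $u$, the $\ell_1$ distance from $h$ to $u$ is at most $\delta k$. Since $\|h\|_1\le k$, the same bound holds off that support. Thus

$$
\|\theta(h)-u\|_1\le3\delta k,\qquad\|\theta(h)-u\|_2\le2\delta\sqrt k.
$$

Lemma 5 and uniform integrability give $\|(Z_T)_-\|\le C\delta$. Since $Y\ge0$, it follows that $\mathbb E[YZ_T]\ge-C\delta$. For small $\delta$, this contradicts (10) and (17). ∎
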